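# A Short Proof of Oracle Optimality for Generator-Aware Measurement Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recovery of an exponentially tilted distribution from costly partial measurements. Anonymous (2026) showed that Generator-Aware Measurement Design (GAMD) learns the oracle allocation, is asymptotically normal, and attains the local asymptotic minimax KL risk. We give a short, self-contained proof of the whole theorem under the same assumptions. The first-order condition of the oracle design is inserted into two nonnegative squares. One square gives design consistency, and the other gives the minimax lower bound for truncated loss. The proof uses no limit experiment, martingale central limit theorem, or general minimax theorem. It also yields a finite-budget lower bound for every adaptive strategy, without the information-stability condition of the original.

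## 1 Introduction

When recording every variable is too expensive, a study must decide which variables to measure on which individuals. The best decision usually depends on the distribution being estimated. Anonymous (2026), called the *source paper* below, treat the case in which this distribution is an exponential tilt of a known reference law. Their procedure, GAMD, estimates the tilt from a small initial sample, optimizes the remaining measurements at that estimate, and ends with a few Fisher-scoring steps. Their main theorem says that not knowing the tilt in advance costs nothing to first order.

The original proof runs through thirteen lemmas. Design consistency rests on strict convexity, a perturbation bound, a separate nonsingularity argument, and subsequences. Optimality rests on two local asymptotic normality (LAN) expansions, a martingale central limit theorem, Le Cam's third lemma, a Gaussian Bayes calculation, and the Hájek–Le Cam minimax theorem. We ask: *can the full theorem be proved directly, without this machinery?*

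It can, starting from one inequality. Choose coordinates in which KL divergence is locally half the squared Euclidean distance. Let $K$ be the inverse of the oracle information matrix, so that the oracle value is $\Phi^\star=\operatorname{tr}K$. The oracle cannot gain by moving budget to a panel $S$ with information $I_S$ and cost $c(S)$. This says exactly that

$$\operatorname{tr}(KI_SK)\le c(S)\,\Phi^\star .$$

We use this inequality when expanding $\|N^{-1/2}-N^{1/2}K\|_{\mathrm F}^2$, where $N$ is the fitted information matrix. We use it again when expanding $\mathbb E\|\psi-K\Lambda\|^2$, where $\psi$ is the clipped error of an arbitrary estimator and $\Lambda$ is the joint score of a prior and the data.

The paper contributes the following:

- A proof of design consistency and of uniqueness of the oracle information from a single matrix identity.
- A proof of the sharp lower bound by one integration by parts. It holds at every budget and for every adaptive strategy.
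- A single calculation that gives GAMD's asymptotic normality, regularity, and attainment of the bound.

## 2 Related Work

**Information inequalities and local minimax bounds.** The classical route to local minimax bounds goes through LAN (van der Vaart, 1998). Armstrong (2022) extends it to adaptive treatment rules whose information need not converge. The inequality of Van Trees (1968) gives an elementary route for quadratic loss (Gill & Levit, 1995; Gassiat & Stoltz, 2024), with extensions to power losses (Chen & Özgür, 2024; Young, 2026). Quoting these inequalities would not prove the theorem at hand, because its risk uses a *truncated* loss, which is smaller.

The closest precedent for our lower bound is Brown (1993), who derives an information inequality for truncated squared error and uses it to reprove local asymptotic minimaxity. That idea is his. Our clipped test function is the one introduced by Huber (1964). We prove directly the vector version needed for adaptive, budgeted sampling.

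**Optimal design and multi-step estimation.** The inequality displayed above is the easy half of the equivalence theorem of optimal design (Kiefer, 1974). The source paper records it in its Corollary 4 for use in a numerical solver, but does not use it to prove the main theorem. Gill & Massar (2000) combine the van Trees inequality with a trace bound valid for all admissible measurements in quantum state estimation, and our lower bound follows that pattern.

The efficiency of finitely many Newton-type steps is classical (Robinson, 1988). Our smoothness, initialization, scoring, and KL calculations are condensed forms of the standard ones that the source paper also uses. The main changes are in the design and optimality arguments. We know of no earlier proof of the theorem besides the original.

## 3 Problem Formulation

**Tilted targets and panels.** Let $Q_0$ be a known law of $X=(X_1,\dots,X_d)$ on a product of standard Borel spaces. Given a feature map $\phi$ with values in $\mathbb R^r$, put

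$$\frac{dQ_\beta}{dQ_0}=e^{\beta^\top\phi-A(\beta)},\qquad A(\beta)=\log\mathbb E_{Q_0}e^{\beta^\top\phi},\qquad F(\beta)=\operatorname{Var}_{Q_\beta}\phi .$$

The target is $Q_{\beta^\star}$, with $\beta^\star\in\Theta$ unknown. A *panel* $S\in\mathcal S$ is a set of coordinates that can be observed at cost $c(S)$. Define

$$m_{\beta,S}(X_S)=\mathbb E_{Q_\beta}[\phi\mid X_S]-\mathbb E_{Q_\beta}\phi,\qquad I_S(\beta)=\operatorname{Var}_{Q_\beta}m_{\beta,S}.$$

For a probability vector $p$ of budget shares, let

$$M(p)=\sum_S \frac{p_S}{c(S)}I_S(\beta^\star),\qquad \Phi(p)=\operatorname{tr}\big[F(\beta^\star)M(p)^{-1}\big], \tag{1}$$

with $\Phi(p)=\infty$ when $M(p)$ is singular. An *oracle allocation* $p^\star$ minimizes $\Phi$. Write $\Phi^\star=\Phi(p^\star)$ and $M^\star=M(p^\star)$.

**Acquisition strategies.** A strategy has an independent random seed whose law does not depend on $\beta$. At step $i$ it uses the seed and past observations either to stop or to choose a panel $S_i$. It then sees the coordinates $Y_i$ in that panel of a fresh draw from $Q_\beta$. It must satisfy $\sum_i c(S_i)\le B$.

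The seed and the pairs $(S_i,Y_i)$ form the *transcript*, with law $P_\beta$ and expectation $\mathbb E_\beta$. An estimator is any measurable $\mathbb R^r$-valued function of the transcript. Dependence on $B$ is often suppressed.

**Objective.** Put $\theta_h=\beta^\star+h/\sqrt B$ and

$$\mathcal R_B(T,R;\widehat\beta)=\sup_{\|h\|\le R}\mathbb E_{\theta_h}\min\big\{T,\;B\,D_{\mathrm{KL}}(Q_{\theta_h}\|Q_{\widehat\beta})\big\}.$$

Following Appendix D.3 of the source paper, the *local asymptotic minimax risk* of a strategy is

$$\lim_{T\to\infty}\lim_{R\to\infty}\liminf_{B\to\infty}\ \inf_{\widehat\beta}\ \mathcal R_B(T,R;\widehat\beta). \tag{2}$$

A strategy is *information stable* if $B^{-1}\sum_iI_{S_i}(\beta^\star)$ tends to a deterministic $M\succ0$ in $P_{\theta_h}$-probability, uniformly over bounded $h$. An estimator is *regular* if $\sqrt B(\widehat\beta-\theta_h)$ has the same limit law under $P_{\theta_h}$ for every fixed $h$.

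## 4 Algorithm: The GAMD Procedure

We recall the three stages of the source paper's algorithm. Its Monte Carlo routines enter the theorem only through Assumption 3 below.

**Initialization.** At most $b_B$ is spent on a predetermined list of $n_0$ panels. Feature $\phi_a$ can be evaluated on a fraction $\rho_{a,B}$ of these observations, and $\widehat\mu_a$ is its average over them. The initial estimate $\widetilde\beta$ minimizes $\widehat A(\beta)-\beta^\top\widehat\mu$ over $\Theta$, where $\widehat A$ is a simulated version of $A$.

**Panel design.** Simulation at $\widetilde\beta$ gives symmetric estimates $\widehat F$ and $\widehat I_S$. Substituting them in (1) defines $\widehat M$ and $\widehat\Phi$, with $\widehat\Phi(p)=\infty$ unless $\widehat M(p)\succ0$. The allocation $\widehat p$ approximately minimizes $\widehat\Phi$. Panel $S$ then receives $\lfloor (B-b_B)\widehat p_S/c(S)\rfloor$ main observations.

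**Target update.** Define

$$U(\beta)=\frac1B\sum_{i\ \mathrm{main}}m_{\beta,S_i}(Y_i),\qquad V(\beta)=\frac1B\sum_{i\ \mathrm{main}}I_{S_i}(\beta).$$

Starting at $\beta^{(0)}=\widetilde\beta$, GAMD takes $J$ simulated versions of the step $\beta\mapsto\beta+V(\beta)^{-1}U(\beta)$. It returns $\widehat\beta_B=\beta^{(J)}$. Any convention may be used when a required inverse does not exist.

## 5 Theoretical Analysis

The assumptions are those of the source paper, with the third written quantitatively as in its Appendix G.1.

**Assumption 1 (Model).** *$\Theta$ is compact and convex, with $\beta^\star$ in its interior. Under $Q_0$, the map $\phi$ is almost surely bounded, and $v^\top\phi$ is almost surely constant only for $v=0$.*

**Assumption 2 (Panels and initial sample).** *There are finitely many panels, all costs are positive and finite, and $M(p)\succ0$ for some $p$. For some $\gamma\in(0,1)$, we have $b_B=B^\gamma$, $n_0\asymp b_B$, and $\inf_{a,B}\rho_{a,B}>0$.*

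**Assumption 3 (Computation).** *Under $P_{\beta^\star}$:*

*(i) simulation preserves the statistical rate $\widetilde\beta-\beta^\star=O_p(B^{-\gamma/2})$;*

*(ii) $\widehat F-F(\widetilde\beta)$ and each $\widehat I_S-I_S(\widetilde\beta)$ are $o_p(1)$, and $\widehat\Phi(\widehat p)\le\inf_p\widehat\Phi(p)+o_p(1)$;*

*(iii) $\beta^{(j+1)}=\beta^{(j)}+V(\beta^{(j)})^{-1}U(\beta^{(j)})+o_p(B^{-1/2})$ for $j<J$.*

Appendix B.1 proves the rate in (i), both for exact computation and under the source paper's accuracy condition on $\widehat A$.

**Theorem 1 (Asymptotic optimality; Anonymous, 2026).** *Under Assumptions 1–3, fix $J$ with $2^J\gamma>1$.*

*(a) All oracle allocations have the same information matrix $M^\star$, and $\Phi(\widehat p)\to\Phi^\star$ in probability.*

*(b) $\sqrt B(\widehat\beta_B-\beta^\star)\Rightarrow\mathcal N(0,M^{\star-1})$. Moreover, GAMD is regular and information stable.*

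*(c) If $\{B\|\widehat\beta_B-\beta^\star\|^2\}$ is uniformly integrable, then $B\,\mathbb E_{\beta^\star}D_{\mathrm{KL}}(Q_{\beta^\star}\|Q_{\widehat\beta_B})\to\frac12\Phi^\star$.*

*(d) The risk (2) is at least $\frac12\Phi^\star$ for every information-stable strategy, and GAMD attains this value.*

The lower bound in (d) follows from a stronger statement.

**Theorem 2 (Finite-budget lower bound).** *Under Assumptions 1–2, there is a constant $C$, depending only on $(Q_0,\phi,\beta^\star,\mathcal S,c)$, such that every strategy and every estimator satisfy*

$$\mathcal R_B(T,R;\widehat\beta)\ \ge\ \frac{\Phi^\star}{2}-C\left(\frac1T+\frac1{R^2}+\frac{R+\sqrt T}{\sqrt B}\right)\qquad\text{for all }B,T,R>0. \tag{3}$$

Thus a strategy cannot beat the oracle constant by keeping its allocation random or oscillating in the limit.

The appendices prove both theorems without using any result of the source paper. Beyond calculus and linear algebra, they need only the Markov and Chebyshev inequalities, Lévy's continuity theorem, Slutsky's lemma, and convergence of means under uniform integrability.

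## 6 Conclusion

We reproved the asymptotic optimality of GAMD from the first-order condition of its oracle design. That condition forces a nearly optimal fitted design to have nearly the oracle information. Summed along a transcript, it also limits the information that any adaptive strategy can buy. Clipping the estimation error turns this limit into a sharp bound for truncated KL loss.

## A Technical Setup

This section collects the consequences of bounded features. Matrix norms are operator norms unless marked $\mathrm F$ for Frobenius. Constants $C$ may change from line to line. Since costs are bounded below, every transcript has at most $CB$ observations.

**Panel likelihoods.** The log density of $X_S$ under $Q_\beta$, relative to its law under $Q_0$, is

$$\ell_S(\beta,y)=\log\mathbb E_{Q_0}[e^{\beta^\top\phi}\mid X_S=y]-A(\beta).$$

For $y$ outside one null set, both terms are cumulant generating functions of bounded vectors. Their derivatives of orders one to three are therefore bounded uniformly in $y$ and $\beta\in\mathbb R^r$. Differentiation and Bayes' formula give $\nabla A=\mathbb E_{Q_\beta}\phi$, $\nabla^2A=F$, and $\nabla\ell_S=m_{\beta,S}$. Since $Q_\beta$ and $Q_0$ have the same null sets, Assumption 1 gives $F(\beta)\succ0$.

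Differentiating $\mathbb E_{Q_0}e^{\ell_S}=1$ once and twice gives

$$\mathbb E_{Q_\beta}m_{\beta,S}=0,\qquad \mathbb E_{Q_\beta}\nabla m_{\beta,S}=-I_S(\beta). \tag{4}$$

The matrices $F$ and $I_S$ are bounded and Lipschitz in $\beta$. For $I_S=\mathbb E_{Q_0}[m_{\beta,S}m_{\beta,S}^\top e^{\ell_S}]$, this holds because its derivative is the $Q_\beta$-mean of a uniformly bounded function.

**Transcript likelihoods.** The seed law and the selection rules do not involve $\beta$. Hence, for any strategy,

$$f_\beta:=\frac{dP_\beta}{dP_0}=\exp\sum_i\ell_{S_i}(\beta,Y_i),\qquad W_\beta:=\nabla\log f_\beta=\sum_i m_{\beta,S_i}(Y_i).$$

Pad the last sum with zeros after stopping. By (4), each term has mean zero given the past, so the terms are orthogonal and

$$\mathbb E_\beta W_\beta=0,\qquad \mathbb E_\beta W_\beta W_\beta^\top=\mathbb E_\beta\sum_iI_{S_i}(\beta). \tag{5}$$

**Normalization and loss.** Express all quantities, including the algorithm's outputs, in terms of $F(\beta^\star)^{1/2}\beta$ and $F(\beta^\star)^{-1/2}\phi$. This preserves the laws, the criteria $\Phi$ and $\widehat\Phi$, the form of the scoring step, and Assumption 3. Norms change by bounded factors, which affects only the constant in (3). We may therefore assume $F(\beta^\star)=I_r$.

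We have $D_{\mathrm{KL}}(Q_\theta\|Q_{\theta+u})=A(\theta+u)-A(\theta)-u^\top\nabla A(\theta)$. By Taylor's formula, the scaled loss is

$$L_h(z):=B\,D_{\mathrm{KL}}(Q_{\theta_h}\|Q_{\theta_{h+z}})=\int_0^1(1-s)\,z^\top F(\theta_{h+sz})\,z\,ds .$$

It is convex in $z$, because $A$ is convex, and it satisfies

$$0\le L_h(z)\le C\|z\|^2,\qquad \Big|L_h(z)-\tfrac12\|z\|^2\Big|\le C\|z\|^2\,\frac{\|h\|+\|z\|}{\sqrt B}. \tag{6}$$

## B Proof of Asymptotic Optimality

We treat the design, the estimator, and the lower bound in turn.

### B.1 Initialization and Design Consistency

**The initial rate.** We first justify the rate in Assumption 3(i), working in the original coordinates for this paragraph. Suppose that

$$\nabla\widehat A(\beta^\star)-\nabla A(\beta^\star)=O_p(B^{-\gamma/2}),\qquad \sup_\Theta\|\nabla^2\widehat A-F\|=o_p(1).$$

This is trivial for $\widehat A=A$ and is implied by condition (46) of the source paper. Each $\widehat\mu_a$ averages order $B^\gamma$ independent bounded variables, so $\widehat\mu-\nabla A(\beta^\star)=O_p(B^{-\gamma/2})$ by Chebyshev's inequality. With probability tending to one, the initial objective is $\kappa$-strongly convex on $\Theta$, where $\kappa=\frac12\min_\Theta\lambda_{\min}(F)>0$. Comparing its values at $\widetilde\beta$ and $\beta^\star$ gives

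$$\tfrac\kappa2\|\widetilde\beta-\beta^\star\|\le\|\nabla\widehat A(\beta^\star)-\widehat\mu\|=O_p(B^{-\gamma/2}).$$

**The oracle design.** The criterion $\Phi(p)=\operatorname{tr}M(p)^{-1}$ is continuous from the simplex to $(0,\infty]$ and is finite somewhere. It therefore has a minimizer $p^\star$. Fix one and put $K=M(p^\star)^{-1}$, so that $\Phi^\star=\operatorname{tr}K$.

**Lemma 1 (Oracle inequalities).** *For every panel $S$ and every matrix $N\succ0$,*

$$\operatorname{tr}\big(KI_S(\beta^\star)K\big)\le c(S)\,\Phi^\star, \tag{7}$$

$$\|N-M^\star\|_{\mathrm F}^2\le\|N\|\,\|M^\star\|^2\,\big\{\operatorname{tr}N^{-1}-2\Phi^\star+\operatorname{tr}(KNK)\big\}. \tag{8}$$

*Proof.* The derivative of $\Phi$ at $p^\star$ toward the vertex $S$ of the simplex is $\Phi^\star-\operatorname{tr}(KI_S(\beta^\star)K)/c(S)$. It is nonnegative, which gives (7).

For (8), let $D=N^{-1/2}-N^{1/2}K$. The expression in braces equals $\|D\|_{\mathrm F}^2$, and $M^\star-N=N^{1/2}DM^\star$. □

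*Proof of Theorem 1(a).* Averaging (7) gives $\operatorname{tr}(KM(p)K)\le\Phi^\star$ for every $p$. If $p$ is also optimal, (8) with $N=M(p)$ forces $M(p)=M^\star$.

By Assumption 3(i)–(ii) and continuity, $\widehat F\to I_r$ and $\sup_p\|\widehat M(p)-M(p)\|\to0$ in probability. Hence

$$\widehat\Phi(\widehat p)\le\widehat\Phi(p^\star)+o_p(1)=\Phi^\star+o_p(1).$$

In particular, $N=\widehat M(\widehat p)$ is positive definite with probability tending to one. On that event, $\lambda_{\min}(\widehat F)\operatorname{tr}N^{-1}\le\widehat\Phi(\widehat p)$. Together with $N=M(\widehat p)+o_p(1)$, this gives

$$\operatorname{tr}N^{-1}\le\Phi^\star+o_p(1),\qquad \operatorname{tr}(KNK)\le\Phi^\star+o_p(1),\qquad \|N\|=O_p(1).$$

Now (8) yields $N\to M^\star$. Thus $M(\widehat p)\to M^\star$ and $\Phi(\widehat p)\to\Phi^\star$, all in probability. □

Rounding changes each panel count by less than one, so the main sample has the same limiting information:

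$$V(\beta^\star)=(1-b_B/B)\,M(\widehat p)+O(1/B)=M^\star+o_p(1). \tag{9}$$

### B.2 Main-Sample Estimation and Risk

Fix any bounded sequence $h=h_B$ and write $\theta=\theta_h$. We show that

$$Z_B:=\sqrt B(\widehat\beta_B-\theta)\Rightarrow Z\sim\mathcal N(0,K)\qquad\text{under }P_\theta. \tag{10}$$

Allowing $h$ to vary gives normality, regularity, and local risk together.

**Changing the true parameter.** Taylor's formula at $\theta$ gives $\log(f_\theta/f_{\beta^\star})=h^\top W_\theta/\sqrt B+O(1)$. By (5), its absolute value has bounded $P_\theta$-mean. Splitting on whether it exceeds $a>0$ gives, for every event $E$,

$$P_\theta(E)\le e^aP_{\beta^\star}(E)+C/a .$$

Every $o_p$ or $O_p$ statement under $P_{\beta^\star}$ therefore holds under $P_\theta$ too. This is the usual contiguity property, and it applies to Assumption 3 and to (9). We now work under $P_\theta$.

**The score.** Condition on the seed and the initial sample, denoted by $\mathcal G$. The main panels are then fixed and their observations are independent. The scores are bounded and centered, so for fixed $v\in\mathbb R^r$,

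$$\mathbb E_\theta\big[e^{\mathrm i v^\top\sqrt B\,U(\theta)}\mid\mathcal G\big]=\prod_{i\ \mathrm{main}}\Big(1-\frac{v^\top I_{S_i}(\theta)v}{2B}+O(B^{-3/2})\Big)=e^{-v^\top V(\theta)v/2+O(B^{-1/2})}.$$

Since $V$ is $C$-Lipschitz, (9) gives $V(\theta)\to M^\star$ in probability. Bounded convergence and Lévy's theorem then give

$$\sqrt B\,U(\theta)\Rightarrow\mathcal N(0,M^\star). \tag{11}$$

By (4), the matrix $H=\nabla U(\theta)+V(\theta)$ is $B^{-1}$ times a sum of conditionally independent, centered, bounded terms. Hence $H=O_p(B^{-1/2})$.

**The updates.** Put $e_j=\beta^{(j)}-\theta$. We claim that, for $0\le j\le J$,

$$e_j=KU(\theta)+O_p\big(B^{-2^j\gamma/2}\big)+o_p(B^{-1/2}). \tag{12}$$

For $j=0$, both $e_0$ and $KU(\theta)$ are $O_p(B^{-\gamma/2})$, so the claim holds.

Suppose it holds for some $j<J$. Then $e_j=o_p(1)$, so $V(\beta^{(j)})^{-1}=K+o_p(1)$. Both $\nabla U$ and $V$ are $C$-Lipschitz. Assumption 3(iii) and Taylor's formula therefore give

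$$\begin{aligned}
e_{j+1}&=V(\beta^{(j)})^{-1}\big\{U(\beta^{(j)})+V(\beta^{(j)})e_j\big\}+o_p(B^{-1/2})\\
&=\{K+o_p(1)\}\big\{U(\theta)+He_j+O(\|e_j\|^2)\big\}+o_p(B^{-1/2})\\
&=KU(\theta)+O_p(\|e_j\|^2)+o_p(B^{-1/2}).
\end{aligned}$$

Since $\|e_j\|^2=O_p(B^{-1}+B^{-2^j\gamma})$, the claim holds for $j+1$.

At $j=J$, the condition $2^J\gamma>1$ makes both remainders in (12) equal to $o_p(B^{-1/2})$. Now (11) and $KM^\star K=K$ prove (10).

*Proof of Theorem 1(b) and (c).* Taking $h=0$ in (10) gives asymptotic normality, and taking any fixed $h$ gives regularity. The initial sample contributes $O(B^{\gamma-1})$ to $B^{-1}\sum_iI_{S_i}(\beta^\star)$. By (9), this matrix thus tends to $M^\star$ in probability along every bounded sequence $h_B$, which is information stability.

By (6) and (10),

$$B\,D_{\mathrm{KL}}(Q_\theta\|Q_{\widehat\beta_B})=L_h(Z_B)\Rightarrow\tfrac12\|Z\|^2,\qquad \mathbb E\,\tfrac12\|Z\|^2=\tfrac12\Phi^\star. \tag{13}$$

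For $h=0$, the hypothesis of (c) and the bound $L_0(Z_B)\le C\|Z_B\|^2$ make these losses uniformly integrable. Their means therefore converge. □

Truncated losses are bounded, and (13) holds along every bounded sequence $h_B$. So, without any integrability hypothesis, GAMD satisfies

$$\lim_{B\to\infty}\mathcal R_B(T,R;\widehat\beta_B)=\mathbb E\min\{T,\tfrac12\|Z\|^2\}\le\tfrac12\Phi^\star\qquad\text{for all }T,R. \tag{14}$$

### B.3 Local Minimax Lower Bound

It remains to compare GAMD with an arbitrary strategy and estimator $\widehat\beta$. We place a prior on $h$, bound the joint score using (7), and correlate that score with the clipped error.

*Proof of Theorem 2.* Draw $h$ from the continuously differentiable density $q(h)\propto(1-\|h\|^2/R^2)_+^2$, and then draw the transcript from $P_{\theta_h}$. Write $\mathbb P$ and $\mathbb E$ for this joint law. Its density relative to $dh\otimes P_0$ is $g=q(h)f_{\theta_h}$, and its score is

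$$\Lambda=\nabla_h\log g=\nabla\log q(h)+W_{\theta_h}/\sqrt B .$$

**The budget bounds the score.** For $R=1$, the function $\|\nabla q\|^2/q$ is bounded on the open unit ball. Scaling gives $\mathbb E\|\nabla\log q\|^2=C/R^2$ in general. By (5), the second term of $\Lambda$ has mean zero given $h$, so the two terms are orthogonal. Hence

$$\mathbb E\|K\Lambda\|^2\le\frac C{R^2}+\frac1B\,\mathbb E\sum_i\operatorname{tr}\big(KI_{S_i}(\theta_h)K\big)\le\Phi^\star+\delta,\qquad \delta=C\Big(\frac1{R^2}+\frac R{\sqrt B}\Big). \tag{15}$$

The last step uses the Lipschitz property of $I_S$, inequality (7), and $\sum_ic(S_i)\le B$.

**The clipped error correlates with the score.** Let

$$z=\sqrt B(\widehat\beta-\theta_h)=\sqrt B(\widehat\beta-\beta^\star)-h .$$

Obtain $\psi$ by clipping each coordinate of $z$ to $[-t,t]$, where $t^2=2T/r$. Put $\sigma^2=\mathbb E\|\psi\|^2$.

For a fixed transcript, $\psi$ is Lipschitz in $h$, with $\partial\psi_a/\partial h_b=-\mathbf 1\{a=b,\ |z_a|<t\}$ almost everywhere. Also, $g$ is continuously differentiable and compactly supported in $h$. Integrating by parts in $h$, and then integrating over transcripts, gives

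$$\mathbb E[\psi_a\Lambda_b]=\iint\psi_a\,\frac{\partial g}{\partial h_b}\,dh\,dP_0=\mathbf 1\{a=b\}\,\mathbb P(|z_a|<t).$$

Fubini's theorem applies because $\psi$ is bounded and $\Lambda$ is square integrable. Markov's inequality gives $\mathbb P(|z_a|\ge t)=\mathbb P(\psi_a^2=t^2)\le\sigma^2/t^2$. The diagonal entries of $K$ are positive and sum to $\Phi^\star$, so

$$\mathbb E[\psi^\top K\Lambda]\ge\Phi^\star(1-\sigma^2/t^2). \tag{16}$$

**Expanding the square.** By (15) and (16),

$$0\le\mathbb E\|\psi-K\Lambda\|^2\le\sigma^2-2\Phi^\star(1-\sigma^2/t^2)+\Phi^\star+\delta .$$

Rearranging,

$$\sigma^2\ge\frac{\Phi^\star-\delta}{1+r\Phi^\star/T}\ge\Phi^\star-\delta-\frac{r\,\Phi^{\star2}}T. \tag{17}$$

**Returning to KL loss.** With $\eta=C(R+\sqrt T)/\sqrt B$, we have

$$\min\{T,L_h(z)\}\ge\tfrac12(1-\eta)\min\{\|z\|^2,2T\}.$$

For $\|z\|^2\le2T$, this follows from (6). It extends to all $z$ because $L_h$ is convex with its minimum at $0$, and so is nondecreasing along rays.

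By construction, $\min\{\|z\|^2,2T\}\ge\|\psi\|^2$. A supremum over $h$ is at least the prior average, so for $\eta\le1$, (17) gives

$$\mathcal R_B(T,R;\widehat\beta)\ge\tfrac12(1-\eta)\sigma^2\ge\tfrac12\big(\Phi^\star-\eta\Phi^\star-\delta-r\Phi^{\star2}/T\big).$$

For $\eta>1$, the last expression is negative and is trivially a lower bound. This proves (3). □

*Proof of Theorem 1(d).* In (3), take the infimum over estimators and let $B$, $R$, and $T$ tend to infinity in that order. The risk (2) is then at least $\frac12\Phi^\star$ for every strategy, whether or not it is information stable. By (14), GAMD attains this value. □
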